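# The Minimax Regret of Personalized Federated Learning with a Trained Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian personalized federated learning replaces a guessed prior by one trained on other clients. We determine how close any such method can come to an oracle that knows the true client population, with no assumption that clients are similar.

Our first result holds for i.i.d. clients from a model of finite metric entropy, with bounded predictions, sub-Gaussian responses and a class of convex losses. With $N$ training clients and a $b$-bit broadcast, the minimax regret is the worst-case value of disclosing a client's parameter whenever its information density exceeds $\log\min(N,b)$. This is exact up to an additive $O(\varepsilon)$ and a factor in $\min(N,b)$ that is polynomial in the entropy and $1/\varepsilon$.

We then compute the regret, with its exact constant, for Gaussian regression with uniform design on a periodic Sobolev ball of smoothness $\beta>d/2$. It first equals Pinsker's risk of training alone, then decreases along an explicit curve, and finally jumps to an exponentially small value at Shannon capacity. The results are statistical: the optimal procedure is not computationally efficient.

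## 1. Introduction

A client in a federation has little data, and its distribution differs from those of the other clients. A good prior would address both difficulties. Zhang et al. (2022) proposed pFedBayes, in which the server trains a global distribution and every client uses it as a prior. For $\beta$-Hölder functions of dimension $d$ and $n$ samples per client, they gave an averaged error bound of order $n^{-2\beta/(2\beta+d)}$, up to logarithms.

That bound does not involve the number of clients, and a client can attain it alone. Worst-case error cannot show the benefit of training a prior, because some populations remain hard even when they are known. The relevant quantity is the *regret*, the excess error over the Bayes rule of the true population. How many clients, and how large a global model, are needed to reach a given regret? This paper answers that question.

### 1.1 Main Contributions

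First, we characterize the minimax regret of a general client model by one function of a single client's experiment (Theorem 1). The assumptions are boundedness, sub-Gaussian responses and finite entropy. The losses covered include squared error, classification error and cross-entropy with bounded logits. Clients and broadcast bits enter only through $\min(N,b)$. The upper bound needs one held-out example per training client. The lower bound holds even if the training clients reveal their parameters exactly.

Second, we obtain the exact asymptotic regret for Gaussian regression with uniform design on a periodic Sobolev ball with $\beta>d/2$ (Theorem 2). There are two explicit thresholds for $\log\min(N,b)$, both of order $n^{d/(2\beta+d)}$.

- Below the first, federation does not improve the worst-case regret, even in its constant.
- Between them, it improves the constant.
- Above the second, the regret is exponentially small.

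Third, we show that the upper bound of Theorem 1 is attained by broadcasting a prior and letting each client apply its Bayes rule. In general this prior is not a mean-field Gaussian.

### 1.2 Related Works

**Personalized federated learning.** Zhang et al. (2022) and Kim and Hospedales (2025) bound the error of variational methods, without comparing it to the Bayes oracle. Chen et al. (2023) and Duan and Wang (2023) prove gains from collaboration when client parameters are close or otherwise structured.

**Empirical Bayes and meta-learning.** Regret against the Bayes oracle goes back to Robbins (1956). Its rates are well studied for Gaussian and Poisson means in fixed dimension (Jiang and Zhang, 2009; Saha and Guntuboyina, 2020; Polyanskiy and Wu, 2021; Chen and Wu, 2026). Cannella et al. (2026) use a minimax theorem over priors on priors, as we do. Baxter (1996) analyzes the learning of a prior through information measures.

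For in-context learning, Wakayama and Suzuki (2026) bound the regret under a Hölder condition on the Bayes predictor. Seo and Kim (2026) give lower bounds for any number of tasks, on error and not on regret. Raventós et al. (2023) study random finite task populations experimentally. We know of no earlier two-sided characterization for general models, and no exact constant when each client's problem is nonparametric.

**Information theory and sharp minimax estimation.** Our lower bound uses random coding with threshold decoding (Shannon, 1957). The upper bound borrows the truncated second moment of channel resolvability (Han and Verdú, 1993; see also Chatterjee and Diaconis, 2018). It also turns a learner into a finite list of rules, as Hopkins et al. (2022) do. The new step handles the part of the population that cannot be learned, and it is what makes the two bounds meet. The endpoints of our curve are the solution of Pinsker (1980) and the water-filling solution of Shannon (1949).

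## 2. Personalized Bayesian Federated Learning Model with an Arbitrary Population

A client of type $\theta\in\Theta$ generates a pair $(D,Y)\sim P_\theta$. Here $D$ is everything the client has at prediction time, typically $n$ labeled examples and a test input. The vector $Y$ is the test response. Let $p_\theta$ be the density of $D$ with respect to a $\sigma$-finite measure $\mu$, and let $g_\theta(D)=\mathbb E_\theta[Y\mid D]$. All maps are assumed jointly measurable. Input distributions may differ between clients.

Predictions lie in a compact convex subset $\mathcal A$ of a Euclidean space. The loss is
$$\ell(a,Y)=\phi(a)-\langle a,Y\rangle ,$$
with $\phi$ convex and continuous. Up to terms that cancel in the regret, this includes:

- squared error, with $\phi(a)=|a|^2$ and $Y$ equal to twice the response;
- classification error, with $\mathcal A$ the simplex, $\phi=1$ and $Y$ one-hot;
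- cross-entropy, with $\phi$ the log-sum-exp of bounded logits and $Y$ one-hot.

A *rule* $\delta$ maps $D$ to $\mathcal A$. For a distribution $\pi$ on $\Theta$, write
$$r(\pi,\delta)=\int \mathbb E_\theta\,\ell(\delta(D),Y)\,\pi(d\theta),\qquad r^\star(\pi)=\inf_\delta r(\pi,\delta),\qquad p_\pi=\int p_\theta\,\pi(d\theta).$$

Client types are drawn independently from an unknown population $\Pi$. The server uses the pairs $(D_i,Y_i)$ of $N\ge1$ training clients to choose a rule $\hat\delta$ for a new client. A broadcast of $b\ge1$ bits means that $\hat\delta$ belongs to a list of at most $2^b$ rules fixed in advance. The value $b=\infty$ imposes no restriction. The minimax regret is
$$\mathcal R(N,b)=\inf_{\text{list},\,\hat\delta}\ \sup_\Pi\ \big\{\mathbb E\,r(\Pi,\hat\delta)-r^\star(\Pi)\big\}.$$

In pFedBayes the broadcast describes a distribution $w$, and the client solves
$$\min_q\ \big\{-\mathbb E_q\log p_\theta(D)+\zeta\,\mathrm{KL}(q\|w)\big\}.\tag{1}$$
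For $\zeta=1$ and unrestricted $q$, the solution is the posterior. Minimizing the posterior expected loss then gives a *Bayes rule for $w$*.

## 3. Theoretical Analysis

We state the general characterization and then evaluate it for smooth functions. All proofs are in the appendices.

**Assumption 1.** For some $B\ge1$, the quantities $|a|$, $|\phi(a)|$ and $|g_\theta(D)|$ are always at most $B$. Given $(\theta,D)$, the variable $\langle u,Y-g_\theta(D)\rangle$ is $B^2$-sub-Gaussian for every unit vector $u$.

**Assumption 2.** For each $\varepsilon>0$, the set $\Theta$ has a finite $\varepsilon$-net $\Theta_\varepsilon\subset\Theta$ in the distance
$$\int\big(|p_\theta-p_{\theta'}|+|p_\theta g_\theta-p_{\theta'}g_{\theta'}|\big)\,d\mu .$$
Put $H(\varepsilon)=\log_2(2|\Theta_\varepsilon|)$.

Under a prior $\pi$, the *information density* of a client is
$$\imath_\pi(\theta,D)=\log\frac{p_\theta(D)}{p_\pi(D)} .$$
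Suppose that $\theta$ is disclosed when $\imath_\pi(\theta,D)>R$, and that a blank is shown otherwise. Let $r^\star_R(\pi)$ be the Bayes risk given $D$ and this disclosure. Define the *disclosure value*
$$\mathcal V(R)=\sup_\pi\big\{r^\star(\pi)-r_R^\star(\pi)\big\}.\tag{2}$$
This nonincreasing function concerns one client and a known prior. No learning enters its definition.

In the next three statements, $R\ge0$ and $\varepsilon\in(0,1)$ are arbitrary, and $C$ depends only on $B$.

**Lemma 1.** *Under Assumption 1, if $N\le2\varepsilon^2e^R$, then $\mathcal R(N,\infty)\ge\mathcal V(R)-C\varepsilon$. This remains true if the server also sees the types of the training clients.*

**Lemma 2.** *Under Assumptions 1 and 2, there is a list $\mathcal L$ of rules with $\log_2|\mathcal L|\le32H(\varepsilon)\varepsilon^{-4}e^R$ such that, for every $\Pi$,*
$$\min_{\delta\in\mathcal L}r(\Pi,\delta)\le r^\star(\Pi)+\mathcal V(R)+C\varepsilon .$$
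*Each rule in the list is a Bayes rule for a distribution on $\Theta_\varepsilon$.*

Together with selection from a finite list, these lemmas give the first main result.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\begin{aligned}
\min(N,b)\le\varepsilon^{4}e^R\quad&\Longrightarrow\quad\mathcal R(N,b)\ge\mathcal V(R)-C\varepsilon,\\
\min(N,b)\ge32H(\varepsilon)\,\varepsilon^{-6}e^R\quad&\Longrightarrow\quad\mathcal R(N,b)\le\mathcal V(R)+C\varepsilon .
\end{aligned}$$

Both bounds contain $\mathcal V$ with coefficient one. On the scale of $\log\min(N,b)$, the gap between their conditions is only $O(1+\log(H(\varepsilon)/\varepsilon))$. This precision gives exact constants in the regression model of Zhang et al. (2022), with a Sobolev ball in place of their Hölder class.

**Assumption 3.** A client's type is a function $f$. Its examples are i.i.d. with
$$y=f(x)+\sigma\xi,\qquad x\sim\mathrm{Unif}[0,1]^d,\qquad \xi\sim\mathcal N(0,1)\ \text{independent of }x.$$
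The variable $D$ consists of $n$ examples and a test input, and the loss is squared error. The function lies in
$$\mathcal F=\Big\{\sum_{j\ge1}f_je_j:\ \sum_{j\ge1}j^{2s}f_j^2\le Q\Big\},\qquad s=\beta/d>\tfrac12,$$
where $(e_j)$ is the real trigonometric basis ordered by frequency. The numbers $s,Q,\sigma$ are fixed and known.

The set $\mathcal F$ is a ball, in an equivalent norm, of the periodic Sobolev space of order $\beta$. Put $k=(nQ/\sigma^2)^{1/(2s+1)}$, so that $\sigma^2k/n\asymp n^{-2\beta/(2\beta+d)}$. For $t\geq 0$ define
$$\Psi(t)=\sup_{v\ge0}\left\{\int_0^\infty\!\frac{v}{1+v}\,du\ :\ \int_0^\infty\! u^{2s}v\,du\le1,\quad \frac12\int_0^\infty\!\log(1+v)\,du\ge t\right\},\tag{3}$$
with $\sup\emptyset=0$. The function $v(u)$ is the variance profile of a mean-field Gaussian prior. Thus $\Psi(t)$ is the largest normalized Bayes error among such priors whose normalized mutual information is at least $t$. Set
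$$U_0=\Big(\frac{(s+1)(2s+1)}s\Big)^{\frac1{2s+1}},\qquad t_0=\frac{sU_0}2,\qquad\Psi_0=\frac{sU_0}{s+1},$$
$$U_1=\Big(\frac{2s+1}{2s}\Big)^{\frac1{2s+1}},\qquad t_1=sU_1,\qquad\Psi_1=\frac{2sU_1}{2s+1}.$$
Then $t_0<t_1$, $\Psi_0$ is Pinsker's constant, and $t_1$ is the water-filling capacity. Appendix B.1 gives $\Psi$ explicitly in parametric form.

**Lemma 3.** *Under Assumption 3, let $n\to\infty$ and $R/k\to t\in[0,\infty)$. If $t<t_1$, then $\mathcal V(R)=(\Psi(t)+o(1))\,\sigma^2k/n$. If $t>t_1$, then $\mathcal V(R)\le e^{-ck}$ for some $c>0$ and all large $n$.*

**Theorem 2.** *Under Assumption 3, let $n\to\infty$ and $k^{-1}\log\min(N,b)\to t\in[0,\infty]$, with $t\ne t_1$. Then*
$$\mathcal R(N,b)=\big(\Psi(t)+o(1)\big)\,\frac{\sigma^2k}{n}.$$
*There are three phases.*

1. *For $t\le t_0$, we have $\Psi(t)=\Psi_0$, and purely local training is asymptotically minimax.*
2. *On $[t_0,t_1)$, the function $\Psi$ is concave and strictly decreasing, with limit $\Psi_1>0$ at $t_1$.*
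3. *For $t>t_1$, we have $\Psi(t)=0$, and $\mathcal R(N,b)\le e^{-ck}$ for some $c>0$ and all large $n$.*

For $s=1$, the normalized regret stays at $0.909$ until $t_0\approx0.909$. It falls to $0.763$ as $t$ approaches $t_1\approx1.145$, and then drops to zero.

The same limit holds for the averaged error of the participating clients, with no extra example. Let $\mathrm{mmse}_n(\Pi)$ be the Bayes $L^2$ error from $n$ examples.

**Corollary 1.** *Under Assumption 3, let $N\ge2$ clients hold exactly $n$ examples each, and let $k^{-1}\log N\to t\ne t_1$. Over all estimators $\hat f^i$ that use the data of all clients,*
$$\inf\ \sup_\Pi\Big\{\frac1N\sum_{i=1}^N\mathbb E\|\hat f^i-f^i\|_{L^2}^2-\mathrm{mmse}_n(\Pi)\Big\}=\big(\Psi(t)+o(1)\big)\frac{\sigma^2k}n .$$

**Remark 1.** A global distribution with $\mathrm{poly}(n)$ means and variances, each stored in $\mathrm{poly}(n)$ bits, has $t=0$. Under Assumption 3, its worst-case regret on a new client is therefore asymptotically no better than that of local training. This holds for every architecture, every $\zeta$ and every number of clients. Particular populations can of course benefit much earlier.

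## 4. Algorithm

The upper bound of Theorem 1 is attained as follows.

> **Algorithm 1: Prior selection**
>
> **Before training.** Construct the list of Lemma 2. Index its rules $\delta_w$ by their priors $w$, with repetitions allowed.
>
> **Training client $i$.** For each listed $w$, solve (1) with $\zeta=1$ and report the held-out loss $\ell(\delta_w(D_i),Y_i)$.
>
> **Server.** Broadcast the index of a prior $\hat w$ with the smallest average reported loss.
>
> **New client.** Solve (1) with prior $\hat w$ and predict $\delta_{\hat w}(D)$.

The list has one entry for each *sketch*, a tuple of $O(e^R\varepsilon^{-4})$ possible client types. A sketch summarizes the part of the population whose information density is below $R$. The minimax theorem fills in the rest. The list is very large, and we impose no limit on computation or uplink communication.

## 5. Conclusions

Under boundedness and finite entropy, the worst-case cost of training a prior instead of knowing it is the disclosure value (2), evaluated at approximately $\log\min(N,b)$. For Sobolev regression with $\beta>d/2$, this gives an exact curve joining Pinsker's risk to Shannon's capacity. Three questions remain open: the behavior at $t=t_1$, the optimal exponent above it, and efficient algorithms.

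## A. Proofs for the General Model

### A.1 Partial disclosure

Define
$$\psi(c,y)=\min_{a\in\mathcal A}\{c\phi(a)-\langle a,y\rangle\},\qquad \nu_\theta(D)=p_\theta(D)\,(1,g_\theta(D)).$$
As a minimum of linear functions, $\psi$ is concave, positively homogeneous and $2B$-Lipschitz. For a set $A$ of pairs $(\theta,D)$, put
$$M_A^\pi(D)=\int\mathbf 1_A(\theta,D)\,\nu_\theta(D)\,\pi(d\theta).$$
If $\theta$ is disclosed exactly outside $A$, the Bayes risk is
$$r_A^\star(\pi)=\int\psi(M_A^\pi)\,d\mu+\iint_{A^c}\psi(\nu_\theta)\,d\mu\,d\pi .\tag{4}$$
Taking $A$ to be everything gives $r^\star(\pi)$. Taking $A=\{p_\theta\le e^Rp_\pi\}$ gives $r_R^\star(\pi)$. For $A\subset A'$,
$$0\le r_{A'}^\star(\pi)-r_A^\star(\pi)\le C\,\mathbb P_\pi(A'\setminus A).\tag{5}$$
The left inequality is superadditivity of $\psi$. The right one follows from its Lipschitz bound and $|\nu_\theta|\le2Bp_\theta$.

### A.2 Proof of Lemma 1

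Fix $\pi$ and put $m=\lceil N/\varepsilon\rceil\le4\varepsilon e^R$. Draw $\theta^{(1)},\dots,\theta^{(m)}$ independently from $\pi$, and let $\Pi$ be their empirical distribution. Each client picks a uniform index in $\{1,\dots,m\}$. All conditional expected losses below lie in $[-2B^2,2B^2]$.

*The learner.* With probability at least $1-N/m\ge1-\varepsilon$, the new client's index differs from every training index. On that event its type has law $\pi$ and is independent of all training types and data. Hence every method satisfies
$$\mathbb E\,r(\Pi,\hat\delta)\ge r^\star(\pi)-C\varepsilon .$$

*The oracle.* Knowing the $m$ types, the oracle can imitate the disclosure. It looks for the first $l$ with $\imath_\pi(\theta^{(l)},D)>R$ and acts as if $\theta^{(l)}$ had been disclosed. If there is none, it acts as if it had seen a blank.

For an index $l$ other than the true one, $\theta^{(l)}$ is independent of $D$, so $\mathbb E\exp\imath_\pi(\theta^{(l)},D)=1$. By Markov's inequality and a union bound, the imitation fails with probability at most $me^{-R}\le4\varepsilon$. Therefore
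$$\mathbb E\,r^\star(\Pi)\le r_R^\star(\pi)+C\varepsilon .$$
Subtract the two bounds and take the supremum over $\pi$. ∎

### A.3 Proof of Lemma 2

We use the following form of the minimax theorem, which follows from finite-dimensional separation. For finitely many bounded convex functions $F_i$ on a convex set,
$$\inf\max_iF_i=\max_\Lambda\inf\sum_i\Lambda_iF_i,$$
where $\Lambda$ ranges over probability vectors.

**Step 1: reduction to a random population.** Let $\mathcal P$ be a finite $\varepsilon$-net, in total variation, of the distributions on $\Theta_\varepsilon$. For every $\Pi$ there is $\Pi'\in\mathcal P$ with $|r(\Pi,\delta)-r(\Pi',\delta)|\le C\varepsilon$ for all $\delta$. It therefore suffices to treat $\Pi\in\mathcal P$.

Put $J=\lceil1/\varepsilon\rceil$, $m=\lceil e^RJ^3\rceil$ and $S=Jm\le32\varepsilon^{-4}e^R$. We seek rules $\delta_\tau$, indexed by $\tau\in\Theta_\varepsilon^S$, such that
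$$\max_{\Pi\in\mathcal P}\big\{\mathbb E_{\tau\sim\Pi^{\otimes S}}\,r(\Pi,\delta_\tau)-r^\star(\Pi)\big\}\le\mathcal V(R)+C\varepsilon .\tag{6}$$
They form the required list, because a minimum is at most an average. The expression in braces is convex in the family $(\delta_\tau)$. By the minimax theorem, it suffices to bound its average under an arbitrary distribution $\Lambda$ on $\mathcal P$, using rules that may depend on $\Lambda$.

**Step 2: a stage at which few clients change status.** Draw $\Pi\sim\Lambda$. Given $\Pi$, draw $\tau$ and a new client $(\theta,D)$ independently. Split $\tau$ into $J$ batches of size $m$, and let $\mathcal S_j$ consist of the first $j$ batches. For $0\le j\le J$ define
$$\pi_j=\mathbb E[\Pi\mid\mathcal S_j],\qquad q_j=\max_{l\le j}p_{\pi_l},\qquad A_j=\{p_\theta\le e^Rq_j\}.$$
Given $\mathcal S_j$, the new type has law $\pi_j$. The sets $A_j$ increase, so some deterministic $j<J$ satisfies
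$$\mathbb P\big((\theta,D)\in A_{j+1}\setminus A_j\big)\le1/J .$$
Let $\delta_\tau$ be a Bayes rule for $\pi_{j+1}$. Its average risk is $\mathbb E\,r^\star(\pi_{j+1})$.

The set $A_{j+1}$ contains $\{p_\theta\le e^Rp_{\pi_{j+1}}\}$. Definition (2) and two applications of (5) give
$$\mathbb E\,r^\star(\pi_{j+1})\le\mathcal V(R)+\mathbb E\,r^\star_{A_{j+1}}(\pi_{j+1})\le\mathcal V(R)+\mathbb E\,r^\star_{A_j}(\pi_{j+1})+C/J.\tag{7}$$

**Step 3: the next batch learns the undisclosed part.** Write $A=A_j$. Let $\hat M$ be $M_A^{\hat\Pi}$, where $\hat\Pi$ is the empirical distribution of batch $j+1$. Given $(\Pi,\mathcal S_j)$, the vector $\hat M(D)$ is an average of $m$ i.i.d. terms with mean $M_A^\Pi(D)$. Its total variance is at most
$$\frac{4B^2}m\int\mathbf 1_A\,p_\theta(D)^2\,\Pi(d\theta)\le\frac{4B^2e^R}m\,q_j(D)\,p_\Pi(D).$$
Since $\int q_j\,d\mu\le J$, the Cauchy–Schwarz inequality gives
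$$\mathbb E\int|\hat M-M_A^\Pi|\,d\mu\le2B\sqrt{e^RJ/m}\le2B/J .$$

Both $A$ and $\hat M$ are determined by $\mathcal S_{j+1}$, and $M_A^{\pi_{j+1}}=\mathbb E[M_A^\Pi\mid\mathcal S_{j+1}]$. Jensen's inequality and the triangle inequality therefore give
$$\mathbb E\int|M_A^{\pi_{j+1}}-M_A^\Pi|\,d\mu\le4B/J.$$
The second term of (4) is linear in the prior, so it has the same expectation at $\pi_{j+1}$ and at $\Pi$. Consequently
$$\mathbb E\,r_A^\star(\pi_{j+1})\le\mathbb E\,r_A^\star(\Pi)+C/J\le\mathbb E\,r^\star(\Pi)+C/J .$$
Together with (7), this proves (6).

**Step 4: replacement by Bayes rules.** This is the complete class argument of Wald (1950). Rules form a bounded closed convex subset of $L^2(\sum_{\theta\in\Theta_\varepsilon}p_\theta\,d\mu)$, and each risk $r(\theta,\cdot)$ is convex and continuous there. By weak compactness,
$$\max_{\theta\in\Theta_\varepsilon}\{r(\theta,\cdot)-r(\theta,\delta_\tau)\}$$
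has a minimizer $\delta'$, with minimum value $\Delta\le0$.

The minimax theorem supplies $w$ with $r^\star(w)-r(w,\delta_\tau)=\Delta$. Since $r(w,\delta')-r(w,\delta_\tau)\le\Delta$, the rule $\delta'$ is Bayes for $w$. It is no worse than $\delta_\tau$ anywhere on $\Theta_\varepsilon$, so replacing $\delta_\tau$ by $\delta'$ preserves (6). ∎

### A.4 Proof of Theorem 1

For each rule, the centered loss of a training client is $C$-sub-Gaussian. By the maximal inequality, the empirical risk minimizer over a finite list $\mathcal L$ satisfies
$$\mathbb E\,r(\Pi,\hat\delta)\le\min_{\delta\in\mathcal L}r(\Pi,\delta)+C\sqrt{\log(2|\mathcal L|)/N}.\tag{8}$$
Lemma 2 and (8) give the upper bound.

If $N\le\varepsilon^4e^R$, the lower bound follows from Lemma 1. Suppose instead that $b\le\varepsilon^4e^R$, and fix any list of at most $2^b$ rules. Apply (8) and Lemma 1 with $\lceil b/\varepsilon^2\rceil\le2\varepsilon^2e^R$ training clients. This gives
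$$\sup_\Pi\Big\{\min_{\delta\in\mathcal L}r(\Pi,\delta)-r^\star(\Pi)\Big\}\ge\mathcal V(R)-C\varepsilon .$$
No way of selecting from the list can do better, whatever $N$ is. ∎

## B. Proofs for Smooth Regression

By rescaling, take $\sigma=1$. Since $|e_j|\le\sqrt2$ and $s>1/2$, all functions in $\mathcal F$ are bounded by a constant $F$. We take $\mathcal A=[-F,F]$, and clipping to this interval never increases the error. Function norms are $L^2$ norms. Constants may depend on $s,Q,\lambda$ and a fixed tolerance, but not on $n$, $f$ or the prior.

### B.1 The variational problem

For $\lambda\in[0,1]$ and $u>0$, let $z_\lambda(u)\in(0,1]$ solve
$$(1-\lambda)z^2+\lambda z=\min(1,u^{2s}).\tag{9}$$
For $u\le1$ we have $u^{2s}\le z_\lambda(u)\le u^s$. Define
$$U_\lambda^{-(2s+1)}=\int_0^1u^{2s}\Big(\frac1{z_\lambda}-1\Big)du,\qquad t_\lambda=\frac{U_\lambda}2\int_0^1\log\frac1{z_\lambda}\,du,\qquad\Psi_\lambda=U_\lambda\int_0^1(1-z_\lambda)\,du .$$
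These quantities are continuous in $\lambda$, and at $\lambda=0,1$ they agree with Section 3. The profile $v_\lambda(u)=1/z_\lambda(u/U_\lambda)-1$ has $\int u^{2s}v_\lambda=1$, information $t_\lambda$ and objective value $\Psi_\lambda$ in (3).

For $h\ge0$ and $z\in(0,1]$, concavity gives the tangent bounds
$$\frac h{1+h}\le(1-z)^2+z^2h,\qquad\log(1+h)\le\log\frac1z-(1-z)+zh,\tag{10}$$
with equality only at $h=1/z-1$. Put
$$\kappa(z)=(1-\lambda)(1-z)^2+\lambda\big(\log(1/z)-1+z\big).$$
By (9), $U_\lambda^{-2s}=U_\lambda\int_0^1((1-\lambda)z_\lambda+\lambda)(1-z_\lambda)\,du$. Hence
$$U_\lambda\int_0^1\kappa(z_\lambda)\,du+U_\lambda^{-2s}=(1-\lambda)\Psi_\lambda+2\lambda t_\lambda .\tag{11}$$
Apply (10) with $z=z_\lambda(u/U_\lambda)$ and integrate. Every $v\ge 0$ with $\int u^{2s}v\le1$ satisfies
$$(1-\lambda)\int\frac v{1+v}+\lambda\int\log(1+v)\le(1-\lambda)\Psi_\lambda+2\lambda t_\lambda,$$
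with equality only if $v=v_\lambda$ almost everywhere. This has three consequences:

- Taking $\lambda=0$ gives $\Psi=\Psi_0$ on $[0,t_0]$, and $\Psi_\lambda<\Psi_0$ for $\lambda>0$.
- Taking $\lambda=1$ shows that (3) is infeasible for $t>t_1$, and that $t_\lambda<t_1$ for $\lambda<1$.
- For $\lambda<1$ we get $\Psi(t_\lambda)=\Psi_\lambda$.

By continuity, every $t\in(t_0,t_1)$ equals $t_\lambda$ for some $\lambda\in(0,1)$. Averaging profiles shows that $\Psi$ is concave on $[0,t_1]$. These facts give the stated shape of $\Psi$.

Now fix $\lambda$, write $U=U_\lambda$, and set
$$z_j=z_\lambda\big(j/(Uk)\big),\qquad v_j=1/z_j-1,\qquad h_j=nf_j^2 .$$
At most $Uk$ of the $v_j$ are nonzero, and $f\in\mathcal F$ means $\sum_j(j/k)^{2s}h_j\le k$. Define
$$\mathsf r(f)=\sum_j\big[(1-z_j)^2+z_j^2h_j\big],\qquad\mathsf i(f)=\frac12\sum_j\Big[\log\frac1{z_j}-(1-z_j)+z_jh_j\Big].$$
By (9), $\mathsf r(f)\le Ck$. If $\lambda>0$, then also $\sum_jz_jh_j\le Ck$. By (9), (11) and convergence of monotone Riemann sums, uniformly on $\mathcal F$,
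$$(1-\lambda)\,\mathsf r(f)+2\lambda\,\mathsf i(f)\le k\big[(1-\lambda)\Psi_\lambda+2\lambda t_\lambda+o(1)\big].\tag{12}$$

### B.2 Three estimates for random design

**Lemma B.1.** *The following hold uniformly over $f\in\mathcal F$ and priors $\pi$ on $\mathcal F$.*

*(a) Some estimator $\hat f$ satisfies $\mathbb E_f\big|\,n\|\hat f-f\|^2-\mathsf r(f)\big|=o(k)$.*

*(b) Some statistic $T(D)$ satisfies $\mathbb P_f(|\log p_f(D)-T(D)|>\eta k)\to0$ for every $\eta>0$.*

*(c) If $\lambda>0$ and $\eta>0$, then $\mathbb P_\pi(\imath_\pi>\mathsf i(f)+\eta k)\le e^{-ck}$ for some $c>0$ and all large $n$.*

*Proof.* Let $K=\lceil k\log n\rceil$, let $\Phi=(e_j(x_i))\in\mathbb R^{n\times K}$, and let $G=\Phi^\top\Phi/n$. Write $\mathbf y=\mathbf f+\boldsymbol\xi$ for the vector of responses.

We use the matrix Chernoff bound (Tropp, 2012). Take $n$ i.i.d. positive semidefinite $K\times K$ matrices with mean $I$ and norm at most $L$. For $\alpha\le1$, their average is farther than $\alpha$ from $I$ in operator norm with probability at most $2Ke^{-n\alpha^2/(3L)}$.

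Here $L=2K$. Since $s>1/2$, the event
$$\mathcal G=\{\|G-I\|_{\rm op}\le1/\log n\}$$
has probability at least $1-e^{-k}$ for large $n$. Given a design in $\mathcal G$, the vector $\omega=G^{-1/2}\Phi^\top\boldsymbol\xi/\sqrt n$ is standard Gaussian in $\mathbb R^K$. Let $\mathbf u$ be the vector of values of $\sum_{j>K}f_je_j$ at the design points. Then
$$\mathbb E|\mathbf u|^2\le nQK^{-2s}=o(k).$$

**(a)** On $\mathcal G$, let $\tilde f=G^{-1}\Phi^\top\mathbf y/n$ and $\hat f=\sum_{j\le K}(1-z_j)\tilde f_je_j$. Off $\mathcal G$, let $\hat f=0$; this event contributes $O(ne^{-k})$. On $\mathcal G$,
$$\sqrt n\,(\tilde f-f_{\le K})=G^{-1/2}\omega+G^{-1}\Phi^\top\mathbf u/\sqrt n ,$$
and the last term has squared norm at most $2|\mathbf u|^2$. The coefficients of $\sqrt n(\hat f-f)$ are therefore
$$(1-z_j)\omega_j-z_j\sqrt nf_j$$
plus a remainder of expected squared norm $o(k)$. The squared norm of the main part has mean $\mathsf r(f)=O(k)$ and variance $O(k)$. This proves (a).

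**(b)** Let $P^\perp$ project onto the orthogonal complement of the columns of $\Phi$. Up to a constant, $\log p_f(D)=-|\boldsymbol\xi|^2/2$. On $\mathcal G$,
$$|\boldsymbol\xi|^2=|\omega|^2+|P^\perp\mathbf y|^2-2\langle P^\perp\boldsymbol\xi,\mathbf u\rangle-|P^\perp\mathbf u|^2=K+|P^\perp\mathbf y|^2+o_{\mathbb P}(k).$$
The quantity $K+|P^\perp\mathbf y|^2$ depends only on $D$, which proves (b).

**(c)** Let $q$ be the density of $D$ under independent coefficients $f_j\sim\mathcal N(0,v_j/n)$. Put
$$V=\mathrm{diag}(v_j)_{j\le K},\quad\Sigma=\Phi V\Phi^\top/n,\quad W=\Sigma(I+\Sigma)^{-1},\quad\Xi=\mathbf f^\top(I+\Sigma)^{-1}\mathbf f .$$
With $\chi(v)=\log(1+v)-v/(1+v)$, the Gaussian density formula gives
$$2\log\frac{p_f}q=\mathrm{tr}\,\chi(\Sigma)+\Xi+2\boldsymbol\xi^\top(I+\Sigma)^{-1}\mathbf f+\big(\mathrm{tr}\,W-\boldsymbol\xi^\top W\boldsymbol\xi\big).$$
We bound the four terms in turn.

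*First term.* The nonzero eigenvalues of $\Sigma$ are those of $V^{1/2}GV^{1/2}$. Since $0\le v\chi'(v)\le1$, on $\mathcal G$ we have $\mathrm{tr}\,\chi(\Sigma)\le\sum_j\chi(v_j)+o(k)$. Here $\chi(v_j)=\log(1/z_j)-(1-z_j)$.

*Second term.* The ridge identity states that
$$\Xi=\min_\gamma\Big\{|\mathbf f-\Phi\gamma|^2+\sum_jn\gamma_j^2/v_j\Big\},$$
with $\gamma$ supported where $v_j>0$. Choose $\gamma_j=(1-z_j)f_j$ and put $g=\sum_jz_jf_je_j\in\mathcal F$. Then
$$\Xi\le\sum_{i=1}^ng(x_i)^2+\sum_jz_j(1-z_j)h_j .$$
The first sum has i.i.d. terms in $[0,F^2]$ and mean $\sum_jz_j^2h_j=O(k)$. By Bernstein's inequality, $\Xi\le\sum_jz_jh_j+\eta k=O(k)$, except with probability $e^{-ck}$.

*Third term.* Given the design, it is centered Gaussian with variance at most $4\Xi$. On the preceding event, it exceeds $\eta k$ with probability at most $e^{-ck}$.

*Fourth term.* It exceeds $2\|W\|_F\sqrt x$ with probability at most $e^{-x}$ (Laurent and Massart, 2000, Lemma 1), and $\|W\|_F^2\le Uk$. So it too exceeds $\eta k$ with probability at most $e^{-ck}$.

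Thus $\log(p_f/q)\le\mathsf i(f)+2\eta k$, except with exponentially small probability. Markov's inequality gives $\mathbb P_\pi(\log(q/p_\pi)>\eta k)\le e^{-\eta k}$. Add the two bounds and rescale $\eta$. ∎

### B.3 Proof of Lemma 3

Let $\bar f$ be the posterior mean of $f$ given $D$, and let $f^+$ be its posterior mean given $D$ and the disclosure. Orthogonality gives
$$r^\star(\pi)-r_R^\star(\pi)=\mathbb E\|f^+-\bar f\|^2=\mathrm{mmse}_n(\pi)-\mathbb E\|f-f^+\|^2 .\tag{13}$$

**Upper bound for $t\le t_0$.** Take $\lambda=0$. Lemma B.1(a) and (12) give
$$\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|^2\le(\Psi_0+o(1))\,k/n.\tag{14}$$
This bounds $\mathrm{mmse}_n(\pi)$, and hence (13), for every $\pi$.

**Upper bound for $t>t_1$.** Take $\lambda=1$. By (12), $\mathsf i(f)\le(t_1+o(1))k$ on $\mathcal F$. Lemma B.1(c) shows that $\mathbb P_\pi(\imath_\pi>R)$ is exponentially small in $k$. Now apply (5).

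**Upper bound for $t_0<t<t_1$.** Choose $\lambda\in(0,1)$ with $t_\lambda=t$, and fix $\eta\in(0,1/2)$. Put
$$\mathcal H=\{\imath_\pi>R\},\qquad E=\{\mathbb P(\mathcal H\mid D)\ge\eta\},\qquad X=n\|\hat f-f\|^2 .$$
The event $E$ depends only on $D$. On $E$, we use
$$n\,\mathbb E[\|f^+-\bar f\|^2\mid D]\le n\,\mathbb E[\|f-\bar f\|^2\mid D]\le\mathbb E[X\mid D].$$

On $E^c$, put $f^0=\mathbb E[f\mid D,\mathcal H^c]$. Jensen's inequality gives $n\|f^0-\hat f\|^2\le2\,\mathbb E[X\mid D]$. Since $f^+=f$ on $\mathcal H$ and $f^+=f^0$ off $\mathcal H$,
$$n\,\mathbb E[\|f^+-\bar f\|^2\mid D]\le n\,\mathbb E[\|f-f^0\|^2\mathbf 1_{\mathcal H}\mid D]\le2\,\mathbb E[X\mathbf 1_{\mathcal H}\mid D]+4\eta\,\mathbb E[X\mid D].$$
We also have $\mathbb P(\mathcal H\setminus E)\le\eta$. Lemma B.1(a) and $\mathsf r\le Ck$ now give
$$n\,\mathbb E\|f^+-\bar f\|^2\le\mathbb E[\mathsf r(f)\mathbf 1_E]+C\eta k+o(k),\tag{15}$$
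with $C$ independent of $\eta$.

It remains to show that $E$ forces $\mathsf i(f)$ to be large. Let $f'$ be a second posterior draw, independent of $f$ given $D$. By Lemma B.1(b),
$$\begin{aligned}
\eta\,\mathbb P\big(E,\ \imath_\pi(f,D)\le R-2\eta k\big)&\le\mathbb P\big(\imath_\pi(f',D)-\imath_\pi(f,D)>2\eta k\big)\\
&\le2\,\mathbb P\big(|\log p_f(D)-T(D)|>\eta k\big)\longrightarrow0 .
\end{aligned}$$
Combine this with Lemma B.1(c). Outside an event of probability $o(1)$, the event $E$ implies $\mathsf i(f)\ge R-3\eta k$. Then (12) implies
$$\mathsf r(f)\le k\Big(\Psi_\lambda+\frac{6\lambda\eta}{1-\lambda}+o(1)\Big).$$
Insert this into (15). All errors are uniform in $\pi$. Letting $n\to\infty$ and then $\eta\to0$ proves the upper bound.

**Lower bound for $t<t_1$.** Choose $\lambda$ with $t_\lambda>t$ and a small $\eta>0$. Let $\Gamma$ be the prior with independent coefficients $f_j\sim\mathcal N(0,(1-\eta)v_j/n)$.

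Under $\Gamma$, the variable $Q^{-1}\sum_jj^{2s}f_j^2$ is a weighted sum of $\chi^2_1$ variables. Its weights are $O(1/k)$ and its mean tends to $1-\eta$. Hence $\Gamma(\mathcal F^c)\le e^{-ck}$ and $\mathbb E_\Gamma\|f\|^4=O(1)$. Let $\pi=\Gamma(\cdot\mid\mathcal F)$.

On the coordinates with $v_j>0$, the posterior covariance under $\Gamma$ is $n^{-1}\big(((1-\eta)V)^{-1}+G\big)^{-1}$. Restricting to $\mathcal G$ gives
$$\mathrm{mmse}_n(\Gamma)\ge(1-\eta-o(1))\,\Psi_\lambda k/n .$$
The posterior mean for $\pi$ is bounded by $F$. Using it as an estimator under $\Gamma$ shows that $\mathrm{mmse}_n(\Gamma)\le\mathrm{mmse}_n(\pi)+O(e^{-ck/2})$.

Next, put $\Sigma'=(1-\eta)\Sigma$. Under $\Gamma$,
$$2\imath_\Gamma=\log\det(I+\Sigma')+\big[\mathbf y^\top(I+\Sigma')^{-1}\mathbf y-|\boldsymbol\xi|^2\big].$$
Condition on the design and pass to an eigenbasis of $\Sigma'$. The bracket is a sum of at most $Uk$ independent terms, each a difference of two $\chi^2_1$ variables. It is therefore $O_{\mathbb P}(\sqrt k)$. On $\mathcal G$, the log-determinant is at least $k\,(2t_\lambda+U\log(1-\eta)-o(1))$.

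For large $n$ we have $\pi\le2\Gamma$, so $\imath_\pi\ge\imath_\Gamma-\log2$. For small $\eta$ it follows that
$$\mathbb P_\pi(\imath_\pi\le R)\le2\,\mathbb P_\Gamma(\imath_\Gamma\le R+\log2)\to0 .$$
By Lemma B.1(a),
$$\mathbb E\|f-f^+\|^2\le\mathbb E\big[\|f-\hat f\|^2\mathbf 1\{\imath_\pi\le R\}\big]=o(k/n).$$
Now (13), followed by $\eta\to0$, gives $\liminf n\mathcal V(R)/k\ge\Psi_\lambda$.

If $t<t_0$, take $\lambda=0$. Otherwise let $\lambda$ decrease to the largest solution $\lambda^*$ of $t_\lambda=t$. Then $t_\lambda>t$ and $\Psi_\lambda\to\Psi_{\lambda^*}=\Psi(t)$. ∎

### B.4 Proof of Theorem 2

Assumption 1 holds with $B$ independent of $n$. By Pinsker's inequality, the distance in Assumption 2 is at most $C\sqrt n\,\|f-f'\|$. Truncating the series and rounding the coefficients gives an $\alpha$-net of $\mathcal F$ in $L^2$ with log-size $O(\alpha^{-1/s}\log(2/\alpha))$. Since $s>1/2$, this yields $H(\varepsilon)\le Cn/\varepsilon^2$.

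For $t<t_1$, apply Theorem 1 with $\varepsilon=n^{-2}$ and $R=\log\min(N,b)\pm O(\log n)$. Then $\varepsilon=o(k/n)$ and $R/k\to t$, so Lemma 3 gives the result. For $t\le t_0$, the upper bound follows directly from (14), using only the local estimator.

For $t>t_1$, take $R=t'k$ with $t_1<t'<t$, and $\varepsilon=e^{-c'k}$ with $0<8c'<t-t'$. Theorem 1 and Lemma 3 give the exponential bound. ∎

### B.5 Proof of Corollary 1

For each client, any estimator is a method with $N-1$ training clients. The random population of Lemma 1 gives the same lower bound for every client, and hence for their average.

For the upper bound, apply Theorem 2 with $n-1$ examples. Each client is served by the other $N-1$, whose last examples are held out. It remains to show that, uniformly in $\Pi$,
$$\mathrm{mmse}_{n-1}(\Pi)-\mathrm{mmse}_n(\Pi)=o(k/n).$$

Condition on $n-1$ examples. Let $\varpi$ be the posterior, $\bar f$ its mean, and $Z=\int\|f-\bar f\|^2\,d\varpi$. Let $\rho_f$ be the density of one example, and put $\bar\rho=\int\rho_f\,d\varpi$. The last example moves the posterior mean by $\int(f-\bar f)(\rho_f/\bar\rho-1)\,d\varpi$. By Cauchy–Schwarz and convexity of the $\chi^2$ divergence, the mean squared movement is at most
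$$Z\iint\chi^2(\rho_f\|\rho_{f'})\,d\varpi\,d\varpi\le CZ^2 .$$
Here we used $\chi^2(\rho_f\|\rho_{f'})=\int(e^{(f-f')^2}-1)\,dx\le C\|f-f'\|^2$. The mean squared movement is also at most $Z$.

By Lemma B.1(a), $Z\le Ck/n+\Delta$ for some $\Delta\ge0$ with $\mathbb E\Delta=o(k/n)$. Hence
$$\mathrm{mmse}_{n-1}(\Pi)-\mathrm{mmse}_n(\Pi)\le\mathbb E\min(Z,CZ^2)\le C(k/n)^2+2\,\mathbb E\Delta=o(k/n).\qquad∎$$

## References

- Baxter, J. A Bayesian/information theoretic model of bias learning. *COLT*, 1996.
- Cannella, N., Teh, A., Han, Y., and Polyanskiy, Y. Universal priors: solving empirical Bayes via Bayesian inference and pretraining. arXiv:2602.15136, 2026.
- Chatterjee, S. and Diaconis, P. The sample size required in importance sampling. *Ann. Appl. Probab.*, 28, 2018.
- Chen, J. and Wu, Y. Sharp regret–Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070, 2026.
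- Chen, S., Zheng, Q., Long, Q., and Su, W. J. Minimax estimation for personalized federated learning: an alternative between FedAvg and local training? *JMLR*, 24, 2023.
- Duan, Y. and Wang, K. Adaptive and robust multi-task learning. *Ann. Statist.*, 51, 2023.
- Han, T. S. and Verdú, S. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 39, 1993.
- Hopkins, M., Kane, D. M., Lovett, S., and Mahajan, G. Realizable learning is all you need. *COLT*, 2022.
- Jiang, W. and Zhang, C.-H. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*, 37, 2009.
- Kim, M. and Hospedales, T. FedHB: hierarchical Bayesian federated learning. *JMLR*, 26, 2025.
- Laurent, B. and Massart, P. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28, 2000.
- Pinsker, M. S. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 16, 1980.
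- Polyanskiy, Y. and Wu, Y. Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943, 2021.
- Raventós, A., Paul, M., Chen, F., and Ganguli, S. Pretraining task diversity and the emergence of non-Bayesian in-context learning for regression. *NeurIPS*, 2023.
- Robbins, H. An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp.*, 1956.
- Saha, S. and Guntuboyina, A. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.*, 48, 2020.
- Seo, J. and Kim, J. Nonparametric in-context learning under growing geometric complexity: minimax optimality and local geometry-adaptivity of Transformers. arXiv:2609.31458, 2026.
- Shannon, C. E. Communication in the presence of noise. *Proc. IRE*, 37, 1949.
- Shannon, C. E. Certain results in coding theory for noisy channels. *Information and Control*, 1, 1957.
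- Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.
- Wakayama, T. and Suzuki, T. In-context learning is provably Bayesian inference: a generalization theory for meta-learning. *ICML*, 2026.
- Wald, A. *Statistical Decision Functions*. Wiley, 1950.
- Zhang, X., Li, Y., Li, W., Guo, K., and Shao, Y. Personalized federated learning via variational Bayesian inference. *ICML*, 2022. arXiv:2206.07977.
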